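# The Worst-Case Rate of Polynomial Lyapunov Approximation of Planar Hyperbolic Limit Cycles is Exactly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Peet showed that an attractor set of an ODE can be approximated arbitrarily well in volume by sublevel sets of Sum-of-Squares (SOS) Lyapunov functions, but gave no rate in the degree $d$. We determine the best rate that can be guaranteed for hyperbolic attracting limit cycles of planar polynomial ODEs. A standard approximation argument gives error at most $e^{-cd}$. Our main result is a matching lower bound. We construct a polynomial vector field, with non-explicit real coefficients, and an annulus around its limit cycle on which every degree-$d$ polynomial satisfying the Jones–Peet conditions has a $1$-sublevel set of area at least $e^{-Cd}$. For this system the optimal values of their volume-minimizing SOS hierarchy are $e^{-\Theta(d)}$. The obstruction is that the complex continuation of the cycle returns to the real plane inside the basin of attraction. One such return already forces error at least $\exp(-Cd(\log d)^\beta)$ for some $\beta$. This happens for a cubic system with integer coefficients. Any planar polynomial system with a hyperbolic attracting cycle can be made to obey this bound, for any prescribed $\beta>0$, by a change of time and an arbitrarily small perturbation. In contrast, another cubic system with a non-algebraic cycle has error at most $\exp(-cd\log d)$.

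## I. Introduction

We study planar Ordinary Differential Equations (ODEs)
$$\dot x(t)=f(x(t)),\qquad x(t)\in\mathbb R^2, \tag{1}$$
where $f$ is polynomial and has a hyperbolic attracting limit cycle $\Gamma$. Such a cycle is a minimal attractor set. It rarely has a closed form, so one looks for thin sets that provably enclose it.

Let $\Omega$ be a compact neighborhood of $\Gamma$ inside its basin of attraction. In [1], Jones and Peet proposed searching for a polynomial $P$ such that
$$P\ge 0\ \text{ and }\ \nabla P^Tf\le 1-P\ \text{ on }\Omega,\qquad P>1\ \text{ on }\partial\Omega. \tag{2}$$
The set $S(P):=\{x\in\Omega:P(x)\le1\}$ then contains $\Gamma$ and is itself an attractor set. They proved, for general attractors, that the excess volume can be made to tend to zero as the degree grows, even when $P$ is required to be SOS. Related SOS methods appear in [2], [3], and a convergent convex version of (2) appears in [4]. In [5] limit cycles are enclosed by transversal curves instead.

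Let $E_d$ be the infimal area of $S(P)$ over polynomials of degree at most $d$ satisfying (2). The goal of this paper is to: 1) Find the best rate of decay of $E_d$ that holds for all planar hyperbolic cycles. 2) Identify what prevents faster decay.

Earlier degree lower bounds for Lyapunov functions concern equilibria. In [6] the necessary degree is shown to be unbounded over families of fixed dimension and degree, and in [7] an asymptotically stable system with no local polynomial Lyapunov function is given. In [8] the worst-case degree is shown to be exponential in a Lipschitz-to-decay ratio, for certain classes of dimension at least eight. We are not aware of an earlier lower bound on $E_d$ for a fixed limit cycle.

The closest available tools estimate how small an arbitrary polynomial can be on a transcendental curve [9], [10]. Such estimates cannot reach the exponential scale. Indeed, by counting dimensions, one can choose a polynomial of degree $d$, with maximum modulus $1$ on $\Omega$, whose Fourier modes along $\Gamma$ vanish up to order about $d^2/4$. By analyticity it is at most $e^{-cd^2}$ on $\Gamma$. Our proofs instead use the inequality in (2) along infinitely many pieces of trajectories.

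Our results are as follows.

1. There are a polynomial vector field and an annulus $\Omega$ with $E_d\ge e^{-Cd}$ for all $d$ (Theorem 6). This matches the general upper bound $e^{-cd}$, which on an annulus also holds for the volume-minimizing SOS program of [1] (Proposition 4).
2. If the complex continuation of $\Gamma$ passes through a real point off $\Gamma$ whose forward orbit stays in the interior of $\Omega$, then $E_d\ge\exp(-Cd(\log d)^\beta)$ for some $\beta$ (Theorem 9). This applies to the cubic system of Benterki and Llibre [11] (Example 1).
3. For every $f$ as above and every $\beta>0$, the same bound holds for a vector field $qf+g$, where $q$ is a positive quadratic and $g$ is affine and arbitrarily small (Corollary 10).
4. Non-algebraicity of $\Gamma$ does not by itself imply an exponential lower bound. A second cubic system has $E_d\le\exp(-cd\log d)$ (Example 2).

The upper bound $e^{-cd}$ is a routine use of the Koopman eigenfunction of the cycle [12], and is included to show that the lower bound is sharp. The lower bounds borrow several classical ideas. Propagation of smallness along analytic curves is standard in the study of pluripolar and projective hulls [13], [14]. Lemma 8 is a quantitative form of Wiener's criterion [15]. The vector field of Theorem 6 is built from a ping-pong pair of matrices and Plemelj's solution of the Riemann–Hilbert problem [16].

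Section II fixes notation. Section III reduces area bounds to an estimate at a single point. Section IV gives the upper bound and Section V the matching lower bound. Section VI treats a single return, Section VII gives the cubic examples, and Section VIII concludes. The classical results that we use are stated in the Appendix as (A1)–(A6).

## II. Notation

### A. Set Notation

We write $\mu$ for Lebesgue measure, $\Omega^\circ$ for the interior of $\Omega$, and $|x|$ for the Euclidean norm. The set of points of $\mathbb R^2$ within distance $r$ of $\Gamma$ is $\Gamma_r$. The slope of a vector $w=(w_1,w_2)$ is $w_2/w_1$.

### B. Function and Polynomial Notation

The solution map of (1) is $\phi_f(x,t)$, and $LP:=\nabla P^Tf$. We put $\log^+s:=\max\{0,\log s\}$. Subharmonic functions may be identically $-\infty$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system and on $\Omega$, but never on $d$ or $P$.

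## III. Lyapunov Enclosures are Controlled by a Single Point

**Definition 1.** A triple $(f,\Gamma,\Omega)$ is **admissible** if $f$ is a planar polynomial vector field, $\Gamma$ is a hyperbolic attracting limit cycle of $f$, and $\Omega$ is a compact subset of the basin of $\Gamma$ with $\Gamma\subset\Omega^\circ$. For $d\geq1$ let $\mathcal C_d$ be the set of real polynomials of degree at most $d$ satisfying (2), and let
$$E_d:=\inf_{P\in\mathcal C_d}\mu(S(P)),\qquad \inf\emptyset:=\infty.$$

Suppose that $\Omega=\{g_\Omega\ge0\}$ is an **annulus**, meaning $g_\Omega=(|x|^2-r_1)(r_2-|x|^2)$ with $0<r_1<r_2$. Fix $\alpha>0$. We write $E_d^{SOS}$ for the optimal value of the volume-minimizing program of [1]. This is the infimum of $\mu(S(P))$ subject to
$$P,\quad s_0,\quad 1-P-LP-s_0g_\Omega,\quad P-1-\alpha-p_0g_\Omega \tag{3}$$
being SOS of degree at most $d$, for some $s_0$ and some polynomial $p_0$ of degree at most $d$. Clearly $E_d\le E_d^{SOS}$. Since $\mu(\Gamma)=0$, both quantities are errors in the volume metric of [1].

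**Lemma 2.** *Let $(f,\Gamma,\Omega)$ be admissible and $P\in\mathcal C_d$. Then:*

1. *$P\le1$ on $\Gamma$.*
2. *The function $\max\{1,P\}$ is nonincreasing along trajectories in $\Omega$, and $S(P)$ is forward invariant.*
3. *Either $1+\gamma(P-1)\in\mathcal C_d$ for all $\gamma>0$, or some member of $\mathcal C_d$ with the same $1$-sublevel set has a zero in $\Omega$.*

*Proof.* At a maximum of $P$ on $\Gamma$ we have $0=LP\le1-P$. Next, $LP<0$ at points of $\Omega$ where $P>1$. This gives the monotonicity, and so trajectories from $S(P)$ cannot reach $\partial\Omega$. Finally, let $m:=\min_\Omega P\in[0,1]$. If $m=1$ the first alternative holds. Otherwise take $1+(P-1)/(1-m)$. ∎

We next record the standard local picture. Fix a straight segment $\Sigma$ transversal to $\Gamma$, with arclength coordinate $|y|\le y_*\le1$ vanishing on $\Gamma$. Take $\Sigma$ short enough that:

- forward orbits from $\Sigma$ stay in $\Omega^\circ$;
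- the return map $\Pi$ and return time $\tau$ are analytic, with $\rho_1\le\Pi'\le\rho_2$ for some $0<\rho_1<\rho_2<1$;
- the Koenigs coordinate $\varkappa$ of (A2) is a diffeomorphism on $\Sigma$.

Put $\lambda:=-\log\Pi'(0)/\tau(0)>0$ and
$$h_0(y):=\varkappa(y)\exp\Big(\lambda\sum_{j\ge0}\big(\tau(\Pi^jy)-\tau(0)\big)\Big).$$
Then $h_0(\Pi y)=e^{-\lambda\tau(y)}h_0(y)$. Hence $h(x):=e^{\lambda t}h_0(\phi_f(x,t))$ does not depend on the choice of $t\ge0$ with $\phi_f(x,t)\in\Sigma$. The function $h$ is analytic on the basin, vanishes only on $\Gamma$, has nonzero gradient there, and satisfies
$$Lh=-\lambda h. \tag{4}$$
For $0<r\le y_*$ we have the following facts.

- **(F1)** Each point of $\Gamma_{cr}$ lies on the forward orbit of a point of $\Sigma$ with $|y|\le r$. This follows by flowing backward for a bounded time.
- **(F2)** The forward orbit of each point of $\Omega\setminus\Gamma_r$ meets $\Sigma$ at a point with $|y|\ge cr$. Indeed, it reaches $\Sigma$ in bounded time, during which $|h|$ changes by a bounded factor.
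- **(F3)** The forward orbit of an interval of length $\ell$ in $\Sigma$ has area at least $c\ell$, by transversality.

We now show that an exponential bound on $P$ at one point off the cycle gives an exponential lower bound on the area.

**Proposition 3.** *Let $(f,\Gamma,\Omega)$ be admissible, and suppose the forward orbit of $a\in\Omega\setminus\Gamma$ stays in $\Omega$. If $P(a)\le e^{Cd}$ for all $d$ and all $P\in\mathcal C_d$, then $E_d\ge e^{-C'd}$ for some $C'$ and all $d$.*

*Proof.* The orbit of $a$ meets $\Sigma$ at points $y_k=\Pi^k(y_0)$, and we may assume $y_0>0$. By Lemma 2, $0\le P(y_k)\le e^{Cd}$. For $|y|\le y_d$ and distinct $j,k\in\{0,\dots,d\}$,
$$|y-y_k|\le2y_k,\qquad |y_j-y_k|\ge(1-\rho_2)y_k.$$
Lagrange interpolation at $y_0,\dots,y_d$ gives $|P|\le e^{Cd}$ for $|y|\le y_d$. Since $y_d\ge\rho_1^dy_0$, (F1) and Lemma 2 give a constant $C_1$ such that, with $r:=e^{-C_1d}$,
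$$0\le P\le e^{Cd}\quad\text{on }\Gamma_{2r}\subset\Omega. \tag{5}$$
If $1+\gamma(P-1)\in\mathcal C_d$ for all $\gamma>0$, then (5) forces $P\equiv1$, contrary to (2). By Lemma 2 we may therefore assume that $P(x_0)=0$ for some $x_0\in\Omega$.

Suppose $x_0\in\Gamma_r$. Markov's inequality (A4) on the diameters of the disc $|x-x_0|\le r$ gives $P(x)\le d^2e^{Cd}|x-x_0|/r$ there. So $S(P)$ contains a disc of radius $e^{-Cd}$.

Suppose $x_0\notin\Gamma_r$. By (F2) and forward invariance, $S(P)$ contains points $y'_k=\Pi^k(y_0')$ with $|y'_0|\ge cr$. Consider the $d$ intervals between consecutive points of $y'_0,\dots,y'_d$. If $P$ exceeded $1$ somewhere in each of them, then $P|_\Sigma$ would be nonconstant with $d$ critical points, which is impossible. So one of the intervals lies in $S(P)$. Its length is at least $(1-\rho_2)\rho_1^d|y_0'|\ge e^{-Cd}$, and (F3) completes the proof. ∎

## IV. An Exponential Upper Bound

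**Proposition 4.** *For every admissible triple, $E_d\le e^{-cd}$ for all large $d$. If $\Omega$ is an annulus, the same holds for $E_d^{SOS}$.*

*Proof.* Choose an integer $k$ with $\kappa:=k\lambda\ge1$. By (4), $Lh^k=-\kappa h^k$. By (A3) there is a polynomial $p$ of degree at most $n$ within $Ce^{-cn}$ of $h^k$ in $C^1(\Omega)$. The residual $v:=Lp+\kappa p$ has degree at most $m:=n+\deg f$, and $|v|\le\delta:=Ce^{-cn}$ on $\Omega$. Put $\varepsilon:=2(m+1)\delta$ and $P:=p^2/\varepsilon^2$. Then
$$\varepsilon^2(1-P-LP)=(2\kappa-2)p^2+(p-v)^2+(\varepsilon^2-v^2), \tag{6}$$
which is nonnegative on $\Omega$. For large $n$ we have $P>1+\alpha$ on $\partial\Omega$. Also $S(P)\subset\{|h|^k\le\varepsilon+Ce^{-cn}\}$, so $S(P)$ has exponentially small area.

Now let $\Omega$ be an annulus. It remains to satisfy (3) in degree $O(n)$. With $R:=|x|^2$, write
$$v=\sum_{j=0}^mv_j,\qquad v_j=\operatorname{Re}\big[a_j(R)(x_1+ix_2)^j\big],$$
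where the $a_j$ are polynomials and $a_0$ is real. Estimating Fourier coefficients on circles gives $|a_j(R)|^2R^j\le4\delta^2$ on $[r_1,r_2]$. Moreover, $|a_j(R)|^2R^j-v_j^2$ is a square. By (A5), each $4\delta^2-v_j^2$ has the form $\sigma+\sigma'g_\Omega$ with $\sigma,\sigma'$ SOS of degree $O(n)$. The same is then true of
$$\varepsilon^2-v^2=(m+1)\sum_j(4\delta^2-v_j^2)+\sum_{i<j}(v_i-v_j)^2,$$
and hence of (6).

By (A5), $P-1-\alpha$ agrees on each circle $R=r_i$ with an SOS polynomial $\sigma_i$ of degree $O(n)$. Therefore
$$P-1-\alpha-\frac{(R-r_2)^2\sigma_1+(R-r_1)^2\sigma_2}{(r_2-r_1)^2}$$
vanishes on both circles and is divisible by $g_\Omega$. ∎

## V. A System for Which the Exponential Rate is Optimal

In this section we build a cycle whose complex continuation is an infinite branching network of identical pieces. The maximum principle bounds $P$ on each piece in terms of the neighboring pieces. A real trajectory enters each piece from the neighbor closer to $\Gamma$. By Lemma 2 that neighbor can be given weight $2/3$, and this bias yields the hypothesis of Proposition 3.

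We first describe a piece. For $0<\eta<1/4$, let $\mathcal V$ be the part of the surface
$$\zeta^3=\frac{t-i\eta}{t+i\eta} \tag{7}$$
lying over $|t|\le1$. It is a three-sheeted cover branched at $\pm i\eta$, and it splits into three separate sheets over $\eta<|t|\le1$. Its **core** is the part over $|t|\le2\eta$.

**Lemma 5.** *There is $\eta\in(0,1/4)$ with the following property. Let $u$ be upper semicontinuous on $\mathcal V$ and subharmonic in its interior. Suppose $u\le A$ on one lift of $[-2\eta,2\eta]$ and $u\le B$ on $\partial\mathcal V$, where $A\le B$. Then $u\le\frac23A+\frac13B$ on the core.*

*Proof.* In the coordinate $\zeta$, the core and the three lifts do not depend on $\eta$. As $\eta\to0$, the three curves forming $\partial\mathcal V$ shrink to the cube roots of unity. Let $G$ be the sum of the three Green functions of the complement of the given lift in the $\zeta$-sphere, with poles at these roots. Then $G$ is bounded on the core, while $\min_{\partial\mathcal V}G\to\infty$ as $\eta\to0$. The maximum principle gives $u\le A+(B-A)G/\min_{\partial\mathcal V}G$, so any sufficiently small $\eta$ works. ∎

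**Theorem 6.** *There is an admissible triple $(f,\Gamma,\Omega)$ with $\Omega=\{1\le|x|^2\le3\}$ such that $E_d\ge e^{-Cd}$ for all $d\ge1$. Consequently, for every $\alpha>0$ and all large $d$,*
$$e^{-Cd}\le E_d\le E_d^{SOS}\le e^{-cd}.$$

*Proof.* The upper bound is Proposition 4. In Parts 1–3 we construct $f$ from a linear system with prescribed monodromy. In Part 4 we attach subharmonic functions to each $P\in\mathcal C_d$, and in Part 5 we bound them. We fix $\eta$ from Lemma 5.

**Part 1 of the proof: two matrices of order three.** Let $H_0$ be the rotation by $2\pi/3$, and put
$$B_0:=\begin{pmatrix}0&4\\1&0\end{pmatrix},\qquad H_\infty:=B_0H_0B_0^{-1},\qquad T:=H_\infty H_0.$$
Define two cones in $\mathbb R^2\setminus\{0\}$ by
$$I_-:=\{|\xi_2|\le|\xi_1|/2\},\qquad I_+:=\{|\xi_2|\ge|\xi_1|/2\}.$$
Since $\arctan\frac12<\frac\pi6$ and $B_0$ exchanges the two cones,
$$H_0^jI_-\subset I_+^\circ,\qquad H_\infty^jI_+\subset I_-^\circ\qquad(j=1,2). \tag{8}$$
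The matrix $T$ has determinant $1$ and trace $59/16$. Hence $MTM^{-1}=e^{\pi D}$ for a real matrix $M$ and a diagonal matrix $D$ with $D_{11}=-D_{22}>0$.

Since $TI_-\subset I_-^\circ$, the dominant eigenvector $\xi_*$ of $T$ lies in $I_-$ and the other eigenvector does not. The cone $I:=H_0^{-1}I_+$ contains $I_-$. It also omits the other eigenvector, because $TI\subset I_-$. Put $\mathbf X_0(\theta):=e^{\theta D}M$. After scaling the second row of $M$ we may assume that
$$|\text{slope of }\mathbf X_0(\theta)\xi|\le\tfrac12\qquad\text{for }\xi\in I,\ |\theta|\le\pi/2. \tag{9}$$

**Part 2 of the proof: a real system with this monodromy.** Let $\mathcal A:=\{\eta<|t|<1/\eta\}$. The map $t\mapsto-1/t$ preserves $\mathcal A$ and carries the cover (7) to a cover branched at $\pm i/\eta$. We say that a meromorphic $2\times2$ matrix $W$ on $\mathcal A$ has property **(M)** if the following hold.

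- It continues meromorphically to the cover (7) over $|t|<1/\eta$, with branches $W,WH_0,WH_0^2$ over $\mathcal A$. Continuation along the real axis from $-1$ through $0$ to $1$ turns $W$ into $WH_0$.
- It continues meromorphically to the second cover over $\eta<|t|\le\infty$, with branches $W,WH_\infty,WH_\infty^2$ over $\mathcal A$. Continuation along the real axis from $1$ through $\infty$ to $-1$ turns $W$ into $WH_\infty$.

Each cover defines a homomorphism from the fundamental group of a twice punctured disc onto $\mathbb Z/3$, trivial on $\pi_1(\mathcal A)$. The indicated real path, closed up by half of the unit circle, surrounds one branch point and so maps to a generator. Send the two generators to $H_0$ and $H_\infty$. By van Kampen's theorem this defines a representation for the sphere punctured at $\pm i\eta,\pm i/\eta$.

Let $W$ be the fundamental matrix supplied by (A1). All its branches are holomorphic and invertible off the four punctures. At each puncture it has polynomial growth and monodromy of order three, so it is meromorphic on the cover. Thus $W$ has property (M).

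Property (M) is preserved by sums and by left multiplication by rational matrices. It is also preserved by $W\mapsto W^*$, where $W^*(t):=\overline{W(\bar t)}$. Indeed, $H_0$ and $H_\infty$ are real, and conjugation lifts to (7) as $\zeta\mapsto1/\bar\zeta$. This lift fixes every point over the real axis, so it preserves each sheet over $\mathcal A$. The same holds for the second cover.

Let $\mathbf W(\theta)$ be the continuation of $W(\tan\theta)$ along the real $\theta$-axis from $\theta=-\pi/4$. By (M), $\mathbf W(\theta+\pi)=\mathbf W(\theta)T$. The matrix $\mathbf X_0$ satisfies the same identity, so $\mathbf X_0\mathbf W^{-1}$ is smooth and $\pi$-periodic. Approximate it in $C^1$ by a matrix $F$ of Laurent polynomials in $e^{2i\theta}=(1+it)/(1-it)$, and set
$$X:=\tfrac12\big(FW+(FW)^*\big).$$
Then $X$ has property (M), with poles only over $\pm i,\pm i\eta,\pm i/\eta$. Its continuation $\mathbf X(\theta)=\operatorname{Re}(F\mathbf W)$ is real, and is as close to $\mathbf X_0$ in $C^1[-\pi/2,\pi/2]$ as we wish. In particular we may assume that $\mathbf X(\theta)$ is invertible for all real $\theta$.

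The matrix
$$K:=\mathbf X'\mathbf X^{-1}=(1+t^2)\frac{dX}{dt}X^{-1}$$
is the same on all branches, so it is a rational function of $t$. On $\mathbb R\cup\{\infty\}$ it is real, finite and uniformly close to $D$.

**Part 3 of the proof: the vector field.** For each $\xi$, the slope $z$ of $\mathbf X(\theta)\xi$ solves the Riccati equation
$$\frac{dz}{d\theta}=k(t,z):=K_{21}+(K_{22}-K_{11})z-K_{12}z^2,\qquad t=\tan\theta. \tag{10}$$
Using (9), fix $F$ accurate enough that
$$k(t,1)<0<k(t,-1),\qquad \partial_zk(t,z)<0\qquad(t\in\mathbb R\cup\{\infty\},\ |z|\le1), \tag{11}$$
$$|\text{slope of }\mathbf X(\theta)\xi|\le1\qquad(\xi\in I,\ |\theta|\le\pi/2). \tag{12}$$
Put $x=\sqrt{z+2}\,(\cos\theta,\sin\theta)$, so that $|z|\le1$ corresponds to $\Omega$. Equation (10) becomes
$$\frac{dx}{d\theta}=\begin{pmatrix}-x_2\\x_1\end{pmatrix}+\frac{k(x_2/x_1,\,|x|^2-2)}{2|x|^2}\,x. \tag{13}$$
Since $K$ has no poles on $\mathbb R\cup\{\infty\}$, the entries of $K(x_2/x_1)$ are ratios of forms of equal degree, with a common positive definite denominator $q$. Let $f$ be the right side of (13) multiplied by $2|x|^2q(x)$. This is an odd polynomial vector field, with the same oriented orbits as (13) away from the origin.

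By (11), $\Omega$ is forward invariant and the period map of (10) is a strict contraction of $[-1,1]$. So a single hyperbolic cycle $\Gamma\subset\Omega^\circ$ attracts all of $\Omega$. It is the trajectory given by $\mathbf X(\theta)\xi_*$, whose slope is periodic.

**Part 4 of the proof: subharmonic functions.** Let $P\in\mathcal C_d$. Since $f$ is odd, $Q(x):=\frac12(P(x)+P(-x))$ belongs to $\mathcal C_d$. Also $P\le2Q$ on $\Omega$. Being even, $Q$ is a polynomial of degree at most $d$ in
$$(x_1^2,\,x_1x_2,\,x_2^2)=\frac{z+2}{1+t^2}\,(1,t,t^2).$$
Write it as $Q[t,z]$. Then $(1+t^2)^dw_1^d\,Q[t,w_2/w_1]$ is a polynomial in $(t,w)$. It is homogeneous of degree $d$ in $w$ and has degree at most $2d$ in $t$.

Let $b(t):=[(1+t^2)(t^2+\eta^2)(t^2+\eta^{-2})]^N$, where $N$ is fixed so that $bX/(1+t^2)$ has no poles over finite $t$ on either cover. For real $\xi\ne0$ and $t\in\mathcal A$, put $w=X(t)\xi$ and
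$$u_\xi(t):=\frac1d\log\big|b(t)^dw_1^d\,Q[t,w_2/w_1]\big|-6N\log^+|t|-\log|\xi|.$$
The function $b^dw_1^dQ$ is holomorphic over finite $t$ on both covers, and is $O(|t|^{6Nd})$ at infinity. Also $u_\xi$ depends only on the line spanned by $\xi$. We obtain the following properties, with constants independent of $\xi$, $Q$ and $d$.

**(U1)** The function $u_\xi$ continues subharmonically to $\mathcal V$. Its branches over $\eta<|t|\le1$ are $u_\xi,u_{H_0\xi},u_{H_0^2\xi}$, up to bounded additive constants. The same holds, with $H_\infty$, on the copy of $\mathcal V$ over $|t|\ge1$. The core of that copy lies over $|t|\ge1/(2\eta)$.

**(U2)** The maximum of $u_\xi$ on $|t|=1$ exceeds its maximum on the two circles $|t|=2\eta$ and $|t|=1/(2\eta)$ by at most $C$. This holds because $u_\xi+6N\log^+|t|$ is subharmonic on $\mathcal A$.

**(U3)** If $\xi\in I_-$, continue $w$ along the real axis from $-1/(2\eta)$ through $0$ to $2\eta$. If $\xi\in I_+$, continue it from $2\eta$ through $\infty$ to $-1/(2\eta)$. In both cases we obtain a forward trajectory in $\Omega$, along which the continuation of $u_\xi$ equals $\frac1d\log Q+O(1)$.

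To verify (U3), note that $w=\mathbf X(\theta)\xi$ in the first case and $w=\mathbf X(\theta)H_0^{-1}\xi$ in the second, with $\theta$ increasing in $[-\pi/2,\pi]$. The trajectory starts in $\Omega$ by (12), and stays there. Thus $|w_1|$, $|w|$ and $|\xi|$ are comparable. Finally, $|b(t)|$ is comparable to $\max\{1,|t|\}^{6N}$ for real $t$.

**Part 5 of the proof: the recursion.** Let $\Xi_0:=\{\xi_*\}$. The **children** of $\xi\in\Xi_n$ are $H_0\xi,H_0^2\xi$ if $n$ is even, and $H_\infty\xi,H_\infty^2\xi$ if $n$ is odd. They form $\Xi_{n+1}$. By (8), $\Xi_n\subset I_-$ for even $n$ and $\Xi_n\subset I_+$ for odd $n$.

The **piece** of $\xi\in\Xi_n$ is the copy of $\mathcal V$ over $|t|\le1$ for even $n$, and over $|t|\ge1$ for odd $n$, equipped with the continuation of $u_\xi$. Let $U_n$ be the maximum of $0$ and of all values on the cores of the pieces of $\Xi_0,\dots,\Xi_n$. Put $U_{-1}:=0$. The sequence $U_n$ is nondecreasing. For fixed $Q$ it is bounded, since $\mathcal V$ and the set of unit vectors $\xi$ are compact.

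We claim that, for a constant $C_0$ independent of $Q$ and $d$,
$$U_n\le\tfrac23U_{n-1}+\tfrac13U_{n+1}+C_0\qquad(n\ge0). \tag{14}$$
Take $\xi\in\Xi_n$ with $n$ even. The odd case is the same after $t\mapsto-1/t$.

*Bound on a lift of $[-2\eta,2\eta]$.* If $n>0$, then by (U1) the circle $|t|=1/(2\eta)$ on the sheet of $\xi$ belongs to the core of its parent. So $u_\xi(-1/(2\eta))\le U_{n-1}+C$. By (U3) and Lemma 2, a bound of this form persists along the whole path in (U3), which contains a lift of $[-2\eta,2\eta]$. If $n=0$ the path runs along $\Gamma$, where $Q\le1$, and the same bound holds.

*Bound on the boundary.* By (U1) it suffices to bound $u_{\xi'}$ on $|t|=1$, where $\xi'$ is $\xi$ or one of its children. Of the two circles in (U2), one belongs to the core of $\xi'$ and the other to the core of its parent. The root $\xi_*$ has no parent. Its second circle belongs to the core of $H_0\xi_*\in\Xi_1$, because $H_\infty H_0\xi_*$ is a multiple of $\xi_*$. In every case $u_{\xi'}\le U_{n+1}+C$ on $|t|=1$.

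Lemma 5 now bounds the values on the core of $\xi$ by the right side of (14). Since $U_{n-1}$ obeys the same bound, (14) follows.

Put $\delta_n:=U_n-U_{n-1}$. Then (14) reads
$$\delta_{n+1}-3C_0\ge2(\delta_n-3C_0).$$
The sequence $\delta_n$ is bounded, so $U_0=\delta_0\le3C_0$.

Let $a\in\Omega$ be the starting point of the trajectory in (U3) for $H_0^2\xi_*\in I_+$. It lies over $t=2\eta$, in the core of $\xi_*$. Therefore $P(a)\le2Q(a)\le e^{Cd}$. The point of $\Gamma$ at the same angle corresponds to $H_0\xi_*$, which is not parallel to $H_0^2\xi_*$. So $a\notin\Gamma$, and Proposition 3 completes the proof. ∎

## VI. One Return to the Real Plane Forces a Nearly Exponential Lower Bound

The proof of Theorem 6 uses infinitely many real trajectories on the continuation of $\Gamma$. We next show that one is enough, at the cost of a power of $\log d$ in the exponent.

**Definition 7.** An admissible triple has a **real return of weight** $\omega\in(0,1)$ if there are a connected Riemann surface $\mathcal R$, a bounded holomorphic map $\psi:\mathcal R\to\mathbb C^2$, a compact arc $\sigma\subset\mathcal R$ and a point $\zeta_0\in\mathcal R$ such that:

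1. $\psi(\sigma)\subset\Gamma$.
2. The point $a:=\psi(\zeta_0)$ is real, lies off $\Gamma$, and has its forward orbit in $\Omega^\circ$.
3. Every subharmonic $u\le0$ on $\mathcal R$ with $u\le-1$ on $\sigma$ satisfies $u(\zeta_0)\le-\omega$.

By (A6), the third condition always holds for some $\omega>0$.

The orbit of a small disc around $a$ crosses $\Sigma$ in a geometric sequence of short intervals. The next lemma transfers a bound on these intervals to a neighborhood of $y=0$.

**Lemma 8.** *There are $c_0\in(0,1)$ and $s_0$, depending only on $\rho_1,\rho_2$, such that the following holds for $s\ge s_0$ and $n:=\lceil\sqrt s\rceil$. Let $b_k>0$ satisfy $\rho_1b_k\le b_{k+1}\le\rho_2b_k$, and let $J_k:=[b_k,(1+e^{-s})b_k]$. Suppose $u$ is subharmonic on $\mathbb C$, with $u\le0$ for $|y|\le b_0$ and $u\le-1$ on every $J_k$. Then, for all $j\ge0$,*
$$u(y)\le-1+(1-c_0)^j\qquad\text{for }|y|\le b_{2jn}.$$

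*Proof.* By induction and rescaling it suffices to take $b_0=1$, assume $u+1\le A$ on the unit disc with $A>0$, and prove $u+1\le(1-c_0)A$ for $|y|\le b_{2n}$. On the unit disc define
$$G(y):=\sum_{k=n}^{2n-1}\frac1{|J_k|}\int_{J_k}\log\left|\frac{1-\xi y}{y-\xi}\right|d\xi.$$
This function is continuous, nonnegative, harmonic off the intervals, and zero on the unit circle.

If $|y|\le b_{2n}$, then $|y|\le\xi\le2\rho_2^n$ in every integral. So each term is at least $cn$, and $G(y)\ge cn^2$.

For any $y$, at most one index satisfies $\operatorname{dist}(y,J_k)<cb_k$, provided $c$ is small. The term with that index is at most $\log(C/|J_k|)\le s+Cn$. Each other term is at most $\log(C/b_k)\le Cn$. Hence $\max G\le Cn^2$.

The maximum principle gives $u+1\le A(1-G/\max G)$, which proves the claim. ∎

**Theorem 9.** *Suppose an admissible triple has a real return of weight $\omega$, and let $\beta>\log_2(1/\omega)$. Then*
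$$E_d\ge\exp\big(-Cd(\log d)^\beta\big)\qquad\text{for all }d\ge2.$$

*Proof.* Let $P\in\mathcal C_d$. Let $\mathbb B\subset\mathbb C^2$ be a closed ball containing all points within distance $1$ of $\Omega\cup\psi(\mathcal R)$. For $s\ge0$ put
$$\Lambda:=\log\max_{\mathbb B}|P|>0,\qquad m(s):=\Lambda-\log^+\max_{\Gamma_{e^{-s}}}|P|.$$
The function $m$ is nondecreasing, with values in $[0,\Lambda]$. In Part 1 we prove a recursion for $m$, and in Part 2 we use it to bound $\Lambda$ and the area.

**Part 1 of the proof.** We show that there are constants $A,s_1$ such that
$$m(s)\le2^\beta m(A\sqrt s)\qquad(s\ge s_1). \tag{15}$$
We may assume $m(s)>0$. For real $v$ with $|v|\le e^{-s}$, the function $\log|P(\psi+v)|-\Lambda$ is subharmonic and nonpositive on $\mathcal R$. It is at most $-m(s)$ on $\sigma$. By Definition 7,
$$\log|P(a+v)|\le\Lambda-\omega m(s). \tag{16}$$
For large $s$, the forward orbits of all these points $a+v$ stay in $\Omega$. The right side of (16) is nonnegative, so by Lemma 2 the bound persists along these orbits.

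The orbit of $a$ meets the interior of $\Sigma$ at points $b_k=\Pi^k(b_0)$, and we may assume $b_0>0$. The orbits of the points $a+v$ cover the part of $\Sigma$ within $ce^{-s}$ of $b_0$. The Koenigs coordinate is bi-Lipschitz and makes $\Pi$ linear. So for large $s$ these orbits cover $[b_k,(1+e^{-2s})b_k]$ for every $k$.

Fix $j$ with $\omega(1-(1-c_0)^j)\ge2^{-\beta}$. Apply Lemma 8, with $2s$ in place of $s$, to $(\log|P|-\Lambda)/(\omega m(s))$ on the complex line through $\Sigma$. With $n=\lceil\sqrt{2s}\rceil$ we obtain
$$\log|P|\le\Lambda-2^{-\beta}m(s)\qquad\text{for }|y|\le b_{2jn}.$$
Since $b_{2jn}\ge\rho_1^{2jn}b_0$, (F1) and Lemma 2 extend this bound to $\Gamma_r$ with $r=e^{-A\sqrt s}$. This proves (15).

**Part 2 of the proof.** Enlarge $s_1$ so that $s_1\ge\max\{4A^2,3\}$. Each application of (15) replaces $s/A^2$ by its square root. Starting from $s\geq s_1$, the argument therefore falls below $s_1$ after at most $\log_2\log s+C$ steps. Since $\Gamma_{e^{-s_1}}$ contains a fixed square, (A4) gives $m(s_1)\le Cd$. Hence
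$$m(s)\le Cd(\log s)^\beta\qquad(s\ge s_1).$$
By Cauchy's estimates, $|\nabla P|\le Ce^\Lambda$ within distance $1/2$ of $\Omega$. Since $0\le P\le1$ on $\Gamma$, we get $|P|\le2$ on $\Gamma_{e^{-s}}$ for $s=\Lambda+C$. Thus
$$\Lambda\le\log2+Cd\big(\log(\Lambda+C)\big)^\beta.$$
This gives first $\Lambda\le Cd^2$, and then $\Lambda\le Cd(\log d)^\beta$.

In particular $\mathcal C_d$ is bounded. By Lemma 2 we may assume that $P$ vanishes at some $x_0\in\Omega$. Then $P<1$ on the disc of radius $ce^{-\Lambda}$ about $x_0$. This disc cannot meet $\partial\Omega$, so it lies in $S(P)$. ∎

We now show that returns of weight close to $1$ can be created near any hyperbolic attracting cycle. Multiplying $f$ by a positive function does not change its oriented orbits.

**Corollary 10.** *Let $(f,\Gamma,\Omega)$ be admissible and $\beta>0$. There are a quadratic polynomial $q>0$ and arbitrarily small affine vector fields $g$ such that $qf+g$ has a cycle $\tilde\Gamma$ near $\Gamma$, the triple $(qf+g,\tilde\Gamma,\Omega)$ is admissible, and for this triple $E_d\ge\exp(-Cd(\log d)^\beta)$ for all $d\geq2$.*

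*Proof.* Choose affine coordinates with $0\in\Gamma$ and $f_1(0)\ne0$. Near $0$ the cycle is a graph $x_2=\chi(x_1)$. For some $r_0>0$, the function $\chi$ is holomorphic near the disc $|x_1|\le r_0$, and $f_1(x_1,\chi(x_1))\ne0$ there.

For $\ell>\pi$ put
$$\mathcal R:=\{|\operatorname{Re}\zeta|<\ell,\ |\operatorname{Im}\zeta|<\ell\},\qquad\sigma:=[-\ell/2,\ell/2],\qquad\zeta_0:=i\pi.$$
After scaling by $1/\ell$, the square and the slit are fixed while $\zeta_0$ tends to the slit as $\ell\to\infty$. So the harmonic measure of $\sigma$ at $\zeta_0$ tends to $1$. Fix $\ell$ so that it exceeds $2^{-\beta}$.

Let $r:=r_0e^{-\ell}$ and $\eta:=\frac12r_0e^{-2\ell}$. Then $\zeta\mapsto re^\zeta$ maps $\mathcal R$ into $2\eta<|x_1|<r_0$. For $\epsilon\in\mathbb R^2$ set
$$q:=x_1^2+\eta^2,\qquad g:=(0,\ \epsilon_1\eta+\epsilon_2x_1).$$
By hyperbolicity and compactness, for small $\epsilon$ the field $qf+g$ has a hyperbolic cycle $\Gamma_\epsilon$ that depends analytically on $\epsilon$ and attracts $\Omega$. Near the graph of $\chi$ it is a graph $x_2=\chi_\epsilon(x_1)$ over $[-r_0,r_0]$, and $\chi_\epsilon$ solves
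$$\frac{dx_2}{dx_1}=\frac{f_2}{f_1}+\frac{\epsilon_1\eta+\epsilon_2x_1}{(x_1^2+\eta^2)f_1}. \tag{17}$$
By continuous dependence, for small $\epsilon$ the function $\chi_\epsilon(re^\zeta)$ continues from real $\zeta$ to a bounded holomorphic function $\Phi_\epsilon$ on $\mathcal R$. Put
$$\psi(\zeta):=(re^\zeta,\Phi_\epsilon(\zeta)),\qquad\Delta(\epsilon):=\Phi_\epsilon(i\pi)-\chi_\epsilon(-r).$$
The two terms of $\Delta$ come from solving (17) with the same initial value at $x_1=r$. The first follows the upper semicircle to $-r$ and the second follows the diameter. These paths enclose the single pole $i\eta$.

Let $Y$ be a nowhere zero solution of the homogeneous variational equation along $\chi$. It is holomorphic on $|x_1|\le r_0$. Variation of constants and the residue theorem give
$$\Delta(\epsilon)=\frac{\pi\,Y(-r)}{Y(i\eta)\,f_1(i\eta,\chi(i\eta))}\,(\epsilon_1+i\epsilon_2)+O(|\epsilon|^2).$$
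So $\Delta$ is a local diffeomorphism from $\mathbb R^2$ to $\mathbb C$ at $0$. There are therefore arbitrarily small $\epsilon$ for which $\Delta(\epsilon)$ is real and nonzero. For these $\epsilon$, the point $\psi(\zeta_0)$ is real and lies off $\Gamma_\epsilon$. It is close to $\Gamma_\epsilon$, so its forward orbit stays in $\Omega^\circ$. Theorem 9 now applies. ∎

**Remark 11.** The lower bounds hold for every feasible polynomial, and so also for the output of the determinant heuristic of [1]. Their proofs use the differential inequality only through Lemma 2 and the averaging of $P(x)$ with $P(-x)$. They therefore hold, with the same constants, for $LP\le\kappa(1-P)$ with any constant $\kappa>0$. Tuning the decay rate, as suggested in [4], does not avoid them.

## VII. Cubic Examples

In both examples $R=|x|^2$, and $\Omega$ is any compact neighborhood of the cycle that omits the origin.

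**Example 1 (A cubic system with a real return).** Consider the system of [11],
$$\dot x_1=x_1+(x_2-x_1)(x_1^2-x_1x_2+x_2^2),$$
$$\dot x_2=x_2-(x_1+x_2)(x_1^2-x_1x_2+x_2^2).$$
With $x=\sqrt R(\cos\theta,-\sin\theta)$ we have $\dot\theta>0$ and
$$\frac{dR}{d\theta}=\frac4{2+\sin2\theta}-2R.$$
The periodic solution
$$R_*(\theta)=e^{-2\theta}\int_{-\infty}^\theta\frac{4e^{2s}}{2+\sin2s}\,ds$$
gives a hyperbolic cycle attracting $\mathbb R^2\setminus\{0\}$.

Let $\ell:=\log(2+\sqrt3)$, which is less than $\pi/2$. The integrand has poles at $s_\pm=-\pi/4\pm i\ell/2$, with residues $\pm2e^{-\pi/2\pm i\ell}/(i\sqrt3)$. Continue $R_*$ along a figure-eight path that circles $s_+$ counterclockwise and $s_-$ clockwise, avoiding the zeros of the continuation. The result is
$$R_*(\theta)+\frac{8\pi}{\sqrt3}\,e^{-\pi/2}\cos\ell\ e^{-2\theta},$$
which is a different positive real solution. Follow it along the real axis until it is as close to $R_*$ as needed.

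On a thin neighborhood of this path, regarded as a Riemann surface, $\psi=\sqrt R(\cos\theta,-\sin\theta)$ is a real return. The final sign of the square root does not matter, since the system is odd. By Theorem 9 and Proposition 4, for some $\beta$ and all large $d$,
$$\exp\big(-Cd(\log d)^\beta\big)\le E_d\le e^{-cd}.$$

**Example 2 (A non-algebraic cycle with faster convergence).** Consider
$$\dot x_1=x_1(1-x_1^2)-x_2|x|^2,\qquad\dot x_2=x_2(1-x_1^2)+x_1|x|^2.$$
In the usual polar angle, $\dot\theta=R$ and
$$\frac{dR}{d\theta}=2-(1+\cos2\theta)R. \tag{18}$$
The unique periodic solution $R_*$ is positive, entire and $\pi$-periodic. It gives a hyperbolic cycle attracting $\mathbb R^2\setminus\{0\}$.

If the cycle were algebraic, $R_*$ would be an algebraic function of $e^{2i\theta}$ that is holomorphic on $\mathbb C\setminus\{0\}$. It would then be a Laurent polynomial. This is impossible, since the highest frequency of $R_*\cos2\theta$ cannot cancel in (18).

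We show that $E_d\le\exp(-cd\log d)$ for large $d$. Gronwall's inequality on vertical lines gives $|R_*(\theta)|\le\exp(Ce^{2|\operatorname{Im}\theta|})$. By shifting contours, the coefficient of $e^{2ij\theta}$ in $R_*$ has modulus at most $(C/|j|)^{|j|}$ for $j\neq0$. So for large $n$ the partial sum $R_n$ over $|j|\le n$ is within $\delta_n:=e^{-cn\log n}$ of $R_*$ in $C^1$. Note that $R^n(R-R_n(\theta))$ is a polynomial in $x$ of degree at most $2n+2$.

Write the function in (4) as $h=u\,(R-R_*)$, where $u$ is analytic and nowhere zero on the basin. There are polynomials $q_n$ of degree $O(n)$ with $u_n:=q_nR^n\to u$ in $C^1(\Omega)$. To obtain them, take the Taylor polynomial of $R^{-n}$ about $\max_\Omega R$, of degree $C'n$. By Cauchy's estimates its product with $R^n$ tends to $1$ in $C^1(\Omega)$ if $C'$ is large. Then multiply it by a degree-$n$ approximation of $u$ from (A3).

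The polynomial $p:=u_n(R-R_n)$ has degree $O(n)$ and equals $(u_n/u)h+O(\delta_n)$ in $C^1(\Omega)$. By (4), uniformly on $\Omega$,
$$Lp=(-\lambda+o(1))\,p+O(\delta_n).$$
Fix an integer $k$ with $k\lambda\ge2$, and put $P:=(p/\sqrt{\delta_n})^{2k}$. For large $n$,
$$LP\le-3P+o(1)(1+P)\le1-P\quad\text{on }\Omega,$$
and $S(P)\subset\{|h|\le C\sqrt{\delta_n}\}$. So $P$ satisfies (2) and $\mu(S(P))\le C\sqrt{\delta_n}$, as required.

## VIII. Conclusion

For hyperbolic attracting limit cycles of planar polynomial ODEs, the convergence theorem of [1] holds with an exponential rate, and no faster rate holds for all such cycles. The lower bound applies to all polynomials satisfying (2), so it is not caused by the SOS relaxation or by the choice of objective function. The optimal rate depends on the complex continuation of the cycle, and a single return to the real plane already limits it to $\exp(-d^{1+o(1)})$.

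Two questions remain open. The vector field of Theorem 6 is not explicit, and we do not know whether an exactly exponential lower bound holds for some system with rational coefficients. Corollary 10 covers quintic perturbations of a time-changed Van der Pol oscillator, but we have not determined the optimal rate for the Van der Pol oscillator itself.

## Appendix: Classical Results

**(A1) Plemelj's theorem [16].** Every representation in $GL_2(\mathbb C)$ of the fundamental group of a finitely punctured Riemann sphere is the monodromy of a fundamental matrix of a linear system with rational coefficients whose singular points lie among the punctures and are all regular. Here regular means that solutions grow at most polynomially in sectors.

**(A2) Koenigs' theorem [17].** If $\Pi$ is real analytic near $0$, with $\Pi(0)=0$ and $0<\Pi'(0)<1$, then there is a real analytic $\varkappa$ near $0$ with $\varkappa(0)=0$, $\varkappa'(0)=1$ and $\varkappa\circ\Pi=\Pi'(0)\varkappa$.

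**(A3) Bernstein–Walsh–Siciak approximation [18].** If $V$ is real analytic near a compact set $\Omega\subset\mathbb R^2$, then there are real polynomials $p_n$ of degree at most $n$ with $|V-p_n|+|\nabla(V-p_n)|\le Ce^{-cn}$ on $\Omega$. The gradient bound follows from Cauchy's estimates, since $\Omega$ has arbitrarily small polynomially convex compact neighborhoods in $\mathbb C^2$.

**(A4) Markov and Bernstein inequalities [19].** On an interval of length $2r$, a polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le(d^2/r)\max|p|$. For a fixed square in $\mathbb R^2$ and a fixed ball in $\mathbb C^2$, the maximum modulus of a polynomial of degree at most $d$ on the ball is at most $e^{Cd}$ times its maximum modulus on the square.

**(A5) Lukács and Fejér–Riesz theorems [20].** A polynomial of degree at most $2m$ that is nonnegative on $[r_1,r_2]$ equals $\sigma+\sigma'(R-r_1)(r_2-R)$, with $\sigma,\sigma'$ SOS of degree at most $2m$. A nonnegative trigonometric polynomial of degree $m$ equals $|p(e^{i\theta})|^2$ for a polynomial $p$ of degree $m$.

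**(A6) Two-constants theorem [15].** Let $\sigma$ be a nondegenerate compact arc in a connected Riemann surface, and let $\zeta_0$ be a point of the surface. There is $\omega>0$ such that every subharmonic $u\le0$ with $u\le-1$ on $\sigma$ satisfies $u(\zeta_0)\le-\omega$. In a bounded plane domain, $\omega$ may be taken to be the harmonic measure of $\sigma$ at $\zeta_0$ in the domain slit along $\sigma$.
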